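# Non-Stationary Dueling Bandits with Recurring Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dueling bandits with $K$ arms and time horizon $T$ in which an unknown schedule switches among $n\ge2$ unknown preference matrices. Each stationary segment lasts at least $L$ steps, so there are up to $M=T/L$ segments. Without recurrence, the minimax weak regret is of order $\sqrt{MT}$. We determine it, for fixed $K$ and $n$, when the matrices have at most two Condorcet winners between them. It is $\tilde\Theta(\sqrt T\,M^{(n-1)/(2n-1)})$ if $L\ge 2n-1$, and $\Theta(T)$ if $L\le 2n-2$. Thus two users who share an account can be served with dynamic regret $\tilde\Theta(T^{5/6})$ even if they may swap every three steps, whereas swaps every two steps force linear regret. Our algorithm, *Dueling Moment Elimination*, never locates a changepoint. It uses a polynomial identity that cancels the effect of all changepoints exactly. The results extend to larger slates and to sets of matrices that are themselves replaced over time.

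## 1 Introduction

In a *multi-armed bandit* problem, a learner repeatedly picks one of $K$ arms and tries to do almost as well as if it knew the best one. In *dueling bandits* (Yue et al., 2012), it picks two arms and sees only a noisy comparison between them. The best arm is then the *Condorcet winner* (CW), which beats every other arm with probability above $1/2$. The *strong regret* of a pair vanishes only if both arms are the CW. The *weak regret* vanishes as soon as one of them is, which suits recommendation, where one good item is enough.

Kolpaczki et al. (2022) let the preferences change abruptly, so that the horizon splits into $M$ stationary segments. They prove a gap-dependent bound on the weak regret that is linear in $M$, and a worst-case lower bound of $\Omega(\sqrt{KMT})$. Up to logarithms, the latter matches what is achievable for strong regret (Saha & Gupta, 2022). In the worst case, weak regret therefore looks no easier than strong regret, and both become linear when segments have bounded length.

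One of their motivating examples suggests that more is possible: an account shared by several users. With two users, the pair of their favorites has zero weak regret whoever is logged in, so nothing needs to be tracked. But the learner is not told who is present or when a session ends. A session may be far too short to reveal its winner, or even to reveal that a change took place. Averaging does not help either, since the winner of the average preferences may be neither user's favorite. This raises the question of how fast recurring preferences can switch before their winners become unlearnable.

### 1.1 Contributions

We answer this question with matching upper and lower bounds. The model (Section 2) groups the segments into $N$ *eras*, each using at most $n$ matrices with at most two winners. Every instance has such a grouping for some $N$. Let $L$ be the minimal segment length and $M=T/L$. For fixed $K$ and $n$, the minimax weak regret is

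$$
\tilde\Theta\Big(\sqrt{MT}\,(N/M)^{\frac1{4n-2}}\Big)\quad\text{if }L\ge 2n-1,
\qquad\qquad
\Theta(T)\quad\text{if }L\le 2n-2 .
$$

For $N\asymp M$ this is the known rate $\sqrt{MT}$. For the shared account, where $N=1$ and $n=2$, it is $\sqrt T M^{1/3}$.

The main tool (Section 3) gives exactly unbiased estimates of polynomials of the current preference matrix, wherever the changepoints lie. In Section 4 we build *Dueling Moment Elimination* (DME) on it. DME needs no gap, no transitivity, no separation between the matrices and no randomness in the schedule. In the range $KN\le M\le T/K$, its bound is $\sqrt{KMT}$ times $(KN/M)^{1/(4n-2)}$, up to logarithms.

Section 5 gives the lower bounds. It also shows that the gain disappears for strong regret, and for weak regret with three recurring winners. We prove everything for slates of $k\ge2$ arms and $k$ winners, which covers any $n$ users when $k=n$.

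### 1.2 Related Work

Stationary weak regret is studied by Chen & Frazier (2017), Saad et al. (2024) and Wang & Ding (2026). For non-stationary strong regret, Kleine Buening & Saha (2023) replace $M$ by the number of CW switches, and Suk & Agarwal (2023) count only significant switches under transitivity assumptions. These counts grow linearly in $T$ when two users with clearly different favorites alternate every few steps.

Recurrence was first exploited for expert advice (Bousquet & Warmuth, 2002) and later for bandits (Zheng et al., 2019; Azizi et al., 2022). Those bounds improve the dependence on $K$ but keep a term of order $\sqrt{MT}$. Gafni et al. (2026) study the reuse of data when the mean of a sequence takes recurring values.

The numbers $2n-1$ and $1/(4n-2)$ are familiar from finite mixtures. The first is the sample size per individual needed for identifiability (Teicher, 1963; Rabani et al., 2014). The second is the minimax estimation exponent (Heinrich & Kahn, 2018; Wu & Yang, 2020). Lemma 3.2 is a variant of the moment comparison of Wu & Yang, and our lower bound uses moment matching as in that literature.

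The closest bandit work is by Kwon et al. (2022), who apply $2n-1$ moments to latent bandits. Their episodes have known boundaries and independently drawn types, and they bound the sample complexity of finding a good policy. Here the boundaries are hidden, the schedule is arbitrary, and exploration is charged against the best arm of each step. Our random probes follow an idea of Auer et al. (2019), and Azizi et al. also sample uniformly among surviving subsets.

## 2 Problem Formulation

The arms are $[K]=\{1,\dots,K\}$. The environment fixes preference matrices $P_1,\dots,P_T$ in advance. They are constant on consecutive intervals called *segments*. We work with $A_t(i,j)=2P_t(i,j)-1$, so that $A_t$ is antisymmetric with entries in $[-1,1]$. Each $A_t$ has a CW $a_t^*$, meaning that $A_t(a_t^*,j)>0$ for all $j\ne a_t^*$. Write $G_t(i)=A_t(a_t^*,i)\in[0,1]$.

In step $t$, the learner shows a *slate* $S_t$ of at most $k$ arms and lets $i_t,j_t\in S_t$ duel. It observes a fresh outcome $X_t\in\{-1,1\}$ with mean $A_t(i_t,j_t)$. Its weak and strong regret are

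$$
R^{\mathrm W}(T)=\sum_{t=1}^T\frac12\min_{i\in S_t}G_t(i),\qquad
R^{\mathrm S}(T)=\sum_{t=1}^T\frac{G_t(i_t)+G_t(j_t)}4 .
$$

With $k=2$ and $S_t=\{i_t,j_t\}$, this is the setting of Kolpaczki et al. Throughout, $2\le k\le n$ and $K>k$. We make two assumptions.

**Assumption 1.** Every segment has length at least $L$. We put $M=T/L$.

**Assumption 2.** The segments can be grouped into at most $N\le M$ consecutive *eras*. Each era uses at most $n$ distinct matrices, which have at most $k$ distinct CWs.

The learner knows $K,T,k,n,N,L$ and nothing else about the instance.

We set $d=2n-1$. The norm $\|\cdot\|$ is the maximum norm, and $\lesssim$ hides factors that depend only on $n$. For an interval $I$ and a matrix $A$, let $T_A(I)=|\{t\in I:A_t=A\}|$.

## 3 Cancelling Changepoints

A product of $d$ observations estimates a monomial in the current matrix, provided that no changepoint falls between them. The learner cannot tell which products are safe. We therefore combine all nearby products so that the unsafe ones cancel.

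Let $f$ be a polynomial on $\mathbb R^p$ of degree at most $d$. Its *polarization* $\tilde f$ is the symmetric function of $d$ vectors that is affine in each of them and satisfies $\tilde f(z,\dots,z)=f(z)$. For a monomial, $\tilde f$ averages over all ways of assigning the factors to distinct arguments. For $0\le j<d$, let $D_j=\{-j,\dots,d-1-j\}$. Given vectors $z=(z_{1-d},\dots,z_{d-1})$, define

$$
\Phi_f(z)=\sum_{j=0}^{d-1}\tilde f\big(z_{D_j}\big)-\sum_{j=1}^{d-1}\tilde f\big(z_{(D_{j-1}\cup D_j)\setminus\{0\}}\big).
$$

**Lemma 3.1.** *If there is a $j$ such that $z_i=z_0$ for all $i\in D_j$, then $\Phi_f(z)=f(z_0)$.*

For example, whenever $z_0$ belongs to three equal consecutive numbers,

$$
z_0^3=z_0z_1z_2+z_{-1}z_0z_1+z_{-2}z_{-1}z_0-z_{-1}z_1z_2-z_{-2}z_{-1}z_1 .
$$

Since $\Phi_f$ is affine in each argument, replacing the arguments by independent unbiased estimates preserves its value in expectation.

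The next lemma turns moments into information about the individual matrices. Its factor $h$ expresses that one distant point makes the remaining points easier to locate.

**Lemma 3.2.** *Let $\mu,\mu'$ be finite nonnegative measures on sets $\mathcal X,\mathcal Y\subset\mathbb R^p$ of at most $n$ points each. Suppose that $|\int f\,d\mu-\int f\,d\mu'|\le\gamma$ for every monomial $f$ of degree at most $d$. Let $x\in\mathcal X$ with $\|x\|\le1$, and let $g,h\in(0,1]$. If every point of $\mathcal Y$ is at distance at least $g$ from $x$, and some point of $\mathcal Y$ is at distance at least $h$, then*

$$
\mu(\{x\})\,g^{d-1}h\le 3^d\gamma .
$$

Both lemmas are proved in Appendix A.

## 4 Dueling Moment Elimination

DME maintains the hypotheses about the current era that agree with the data, and mostly shows the winners of one of them. It explores in two ways. Short *probes* expose large errors, and longer *blocks* estimate moments to expose small ones.

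Blocks are run often for arms that appear nearly optimal under all matrices, because exploring those arms is cheap. They are run rarely for the other arms. Rare blocks suffice there: a winner that does badly under another matrix supplies the distant point of Lemma 3.2.

In this section we assume $L\ge d$ and $M\ge KN$.

**Time grid.** Let $\Lambda=C_0\log T$, where $C_0\ge2$ is large enough in terms of $n$. Let $H_0=\lceil\log_2T\rceil+3$.

- In the *long case* $L\ge4dH_0$, set $H=H_0$ and let $w$ be the largest power of two with $4dHw\le L$.
- In the remaining *short case*, set $H=w=1$.

*Lane* $h$ consists of the steps $t\equiv h \pmod H$. The horizon is cut into *slots* of $Hw$ steps, and *block* $s$ consists of the slots $s-d+1,\dots,s+d-1$. The *scales* are $v=1,2,4,\dots,w$. Define

$$
\sigma(v)=\sqrt{\frac{2K\Lambda}v}+\frac{2K\Lambda}v,\qquad \sigma=\sigma(w),\qquad V=\Big\lceil\frac T{NHw}\Big\rceil,\qquad W=VHw,
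$$

$$
\varepsilon=\sigma\,(K/V)^{\frac1{2d}},\qquad \delta=32d^25^d\Lambda\sqrt{V/K},\qquad B=\Lambda\varepsilon W .
$$

**Candidates and tolerances.** A *candidate* $\theta$ is a nonempty set of at most $n$ antisymmetric matrices with entries in $[-1,1]$. Each must have a CW, and there may be at most $k$ distinct CWs. Let $\Theta$ be the set of surviving candidates. A slate of $k$ arms is *active* if it contains all CWs of some $\theta\in\Theta$.

The *levels* are the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ below $\sigma$, together with $\sigma$. The *tolerance* $\rho_c$ of arm $c$ is the smallest level $\rho<\sigma$ for which some $\theta\in\Theta$ satisfies

$$
A(c,j)\ge-\rho\quad\text{for all }A\in\theta,\ j\in[K]. \tag{1}
$$

If there is no such level, then $\rho_c=\sigma$.

**Queries and runs.** To *query* $c$ in step $t$, DME shows and duels $(c,j)$ with $j$ uniform on $[K]$. It records the vector $Y_{t,c}=KX_te_j$, whose mean is the row $A_t(c,\cdot)$. A *run* of scale $v$ queries $c$ in $v$ consecutive steps of one lane. It is *aborted* as soon as the sum of its records over some consecutive steps has a coordinate below $-4v\sigma(v)$.

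**Probes.** These occur only in the long case. Each scale $v$ has its own lane among $3,\dots,H$, and cuts the horizon into *windows* of $2Hv$ steps. Each window independently receives a probe with probability $\varepsilon/\sigma(v)$. A probe draws $c$ uniformly and makes two successive runs of scale $v$, ending early at the first abort.

**Blocks.** Each $s\in\mathbb Z$ is marked independently with probability $1/(4d)$. It is *selected* if it is marked and no other index within distance $2d-2$ is. Selected blocks are thus disjoint. Independently, draw $c_s$ uniformly from $[K]$ and $U_s$ uniformly from $[0,1]$. A selected block is executed if $U_s\le\varepsilon/\rho_{c_s}$ at its first step.

In the long case, an executed block makes one *screening* run of scale $w$ for $c_s$ in lane 1 of each slot. Each screening query is followed by a *measuring* query of $c_s$ in lane 2. The block ends early at the first abort. In the short case, all its steps are measuring queries.

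Let $J\in[K]^{k+1}$ and $u\in(\sigma\mathbb Z\cap[-1,1])^{k+1}$. A block *passes* for $(J,u)$ if it is not aborted and, on the coordinates $J$, the average record of each screening run is within $2\sigma$ of $u$. In the short case every block passes.

Let $\bar Y_{s,i}$ be the average measuring record of block $s$ in slot $s+i$, and put $\hat z_{s,i}=(\bar Y_{s,i}(J)-u)/\sigma$. For an interval $I$, an arm $c$ and a level $\rho$, define

$$
Z_f(I,c,\rho,J,u)=\sum_{s:\ \text{block }s\subseteq I}\mathbb I\{s\text{ is selected},\ c_s=c,\ U_s\le\varepsilon/\rho,\ s\text{ passes}\}\ \Phi_f(\hat z_s).
$$

**Tests.** DME works in *epochs*. It eliminates a candidate $\theta$ if one of the following holds for a probe or interval in the elapsed part of the current epoch.

- **(T1)** A probe of $c$ at scale $v$ was aborted, although $\theta$ satisfies (1) with $\rho=3\sigma(v)$.
- **(T2)** A probe of $c$ at scale $v$ was completed, but no row $A(c,\cdot)$ with $A\in\theta$ is within $\sigma(v)$ of either run's average record.
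- **(T3)** For some $I,c,J,u$, no finite nonnegative measure $\mu'$ on $\theta$ satisfies, for all monomials $f$ of degree at most $d$,

$$
\Big|Z_f(I,c,\rho_c,J,u)-\int f\Big(\frac{A(c,J)-u}\sigma\Big)d\mu'(A)\Big|\le\delta .
$$

Tolerances only increase within an epoch, so every block needed in (T3) has been executed.

> **Algorithm 1: Dueling Moment Elimination (DME)**
>
> Let $\Theta$ be the set of all candidates and start an epoch. For $t=1,\dots,T$:
> 1. Compute the tolerances, and start the probes and blocks that are due.
> 2. If a running probe or block has a query in step $t$, make it. Otherwise show a uniformly random active slate and duel two of its arms.
> 3. Apply (T1)–(T3) to $\Theta$.
> 4. If $\Theta$ is empty or the epoch has lasted $W$ steps, restore all candidates and start a new epoch.

Only windows and blocks inside the horizon are used. Those in progress at a restart continue, but the tests ignore them.

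**Regret Analysis within an Era.** The proofs are in Appendix B. For the analysis, draw the records $Y_{t,c}$ independently for all $t$ and $c$, whether or not they are observed. Then $Z_f$ is defined at every level. We first collect the concentration statements.

**Lemma 4.1.** *There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which the following hold.*

- **(E1)** *For every arm $c$, scale $v$ and set $Q$ of at most $v$ consecutive steps of a lane, $\|\sum_{t\in Q}(Y_{t,c}-A_t(c,\cdot))\|\le v\sigma(v)$.*
- **(E2)** *In the long case, let $v$ be a scale with $v=w$ or $\sigma(v)\le1$. If $\sigma(v)T_A(I)>80B$, then every arm is probed at scale $v$ in some window inside $I$ on which the matrix is always $A$.*
- **(E3)** *$|Z_f-\mathbb EZ_f|\le\delta$ for all monomials $f$ of degree at most $d$ and all $(I,c,\rho,J,u)$ with $|I|\le W$.*

The next four lemmas hold on $\mathcal E$. The first says that the tests are sound.

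**Lemma 4.2.** *As long as the current epoch lies within one era, the set of matrices of that era is not eliminated.*

Call an interval $I$ *regular* if $I$ and the step following it lie in one epoch and one era. A candidate *survives* $I$ if it is still in $\Theta$ at the start of that following step. A surviving candidate cannot be far from a matrix that occurred often.

**Lemma 4.3.** *Let $\theta$ survive a regular interval $I$, and let $\rho$ be the tolerance of $c$ in the last step of $I$. Let $A$ satisfy $A(c,j)\ge-3\sigma$ for all $j$. Let $J\in[K]^{k+1}$ and $\varepsilon/2\le g\le\sigma$. Suppose that $\|A'(c,J)-A(c,J)\|$ is at least $g$ for all $A'\in\theta$, and at least $\rho/2$ for some $A'\in\theta$. Then $g\,T_A(I)\lesssim B$.*

From this we control the cost of showing a slate and the cost of querying an arm.

**Lemma 4.4.** *If $I$ is regular and $S$ is active in the step following $I$, then $\sum_{t\in I}\min_{i\in S}G_t(i)\lesssim B$.*

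**Lemma 4.5.** *If $I$ is regular and $\rho_c=\rho$ throughout $I$ and in the following step, then $\sum_{t\in I}\min\{G_t(c),\sigma\}\lesssim\rho|I|+B$.*

**Regret Analysis across Eras.** By Lemma 4.2 there are only $O(N)$ epochs. Summing the preceding bounds over them gives the main result.

**Theorem 4.6.** *Let Assumptions 1 and 2 hold with $L\ge2n-1$ and $M=T/L\ge KN$. Then DME satisfies*

$$
\mathbb E[R^{\mathrm W}(T)]\ \lesssim\ \big(\sqrt{KMT}+KM\big)\Big(\frac{KN}M\Big)^{\frac1{4n-2}}\log^4T .
$$

For two users and $K\le M\le T/K$, the bound is $\tilde O(K^{2/3}M^{1/3}\sqrt T)$. For two users and $L=3$, it is $\tilde O(K^{7/6}T^{5/6})$.

## 5 Weak Regret Lower Bounds

The following bounds hold even when every matrix is induced by utilities through a linear link. They are proved in Appendix C.

**Theorem 5.1.** *Fix any algorithm.*

1. *Some instance satisfying Assumptions 1 and 2 has $\mathbb E[R^{\mathrm W}(T)]\gtrsim\sqrt{MT}\,(N/M)^{1/(4n-2)}$.*
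2. *If $L\le2n-2$, some such instance with a single era has $\mathbb E[R^{\mathrm W}(T)]\gtrsim T$.*
3. *Some instance satisfying Assumption 1, with only $k+1$ matrices but $k+1$ distinct CWs, has $\mathbb E[R^{\mathrm W}(T)]\gtrsim\sqrt{MT}$.*
4. *Some instance satisfying Assumption 1, with only two matrices, has $\mathbb E[R^{\mathrm S}(T)]\gtrsim\sqrt{MT}$.*

Together with Theorem 4.6, this determines the rate for all segment lengths and all numbers of eras.

**Corollary 5.2.** *Fix $K$ and $n$. If $L\ge2n-1$, the minimax expected weak regret under Assumptions 1 and 2 is $\sqrt{MT}\,(N/M)^{1/(4n-2)}$, up to constants and a factor $\log^4T$. If $L\le2n-2$, it is $\Theta(T)$.*

For $N=1$, the exponent of $M$ tends to $1/2$ as $n$ grows. Recurrence of the winners alone, with unrestricted matrices, therefore gives no polynomial gain.

## 6 Conclusion

When a few preference matrices recur and their winners fit into the slate, dynamic weak regret can be sublinear despite linearly many changes. We found the exact segment length at which this becomes possible and, up to logarithms, the optimal rate above it. Strong regret admits no such improvement in $M$ and $T$.

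We have not shown that the dependence on $K$ is optimal, and our constants grow exponentially in $n$. DME needs to know $n$, $N$ and $L$, and we give no efficient implementation of its candidate set. Removing these limitations is left open.

## A Moment Analysis

**Proof of Lemma 3.1.** Suppose that $z_i=z_0$ on $D_{j_0}$. The set $(D_{j-1}\cup D_j)\setminus\{0\}$ arises from $D_{j-1}$ by replacing $0$ with $-j$. It also arises from $D_j$ by replacing $0$ with $d-j$.

If $j\le j_0$, then $-j\in D_{j_0}$, so by symmetry the $j$-th subtracted term equals $\tilde f(z_{D_{j-1}})$. If $j>j_0$, then $d-j\in D_{j_0}$, so it equals $\tilde f(z_{D_j})$. All terms therefore cancel except $\tilde f(z_{D_{j_0}})=f(z_0)$. ∎

**Proof of Lemma 3.2.** Let $\mathcal Z=\mathcal Y\cup\{x'\in\mathcal X:\|x'-x\|\ge g\}$. This set has at most $2n-1=d$ points, all at distance at least $g$ from $x$. For $y\in\mathcal Z$, choose a coordinate $i$ with $|x_i-y_i|=\|x-y\|$, and set

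$$
l_y(z)=\frac{\operatorname{sgn}(x_i-y_i)\,(z_i-y_i)}{\max\{1,\|x-y\|\}},\qquad f=\prod_{y\in\mathcal Z}l_y .
$$

Since $\|x\|\le1$, the absolute coefficients of $l_y$ sum to at most $3$. Those of $f$ thus sum to at most $3^d$.

The polynomial $f$ vanishes on $\mathcal Z$, so $\int f\,d\mu'=0$. It is positive at every point at distance less than $g$ from $x$, so it is nonnegative on $\mathcal X$. Finally, $f(x)=\prod_y\min\{1,\|x-y\|\}\ge g^{d-1}h$. Hence $\mu(\{x\})g^{d-1}h\le\int f\,d\mu\le3^d\gamma$. ∎

## B DME Regret Analysis

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance at most $\tau^2$, exceeds $\sqrt{2\tau^2\Lambda}+b\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$.

Since $Hw\le L$, we have $V\ge M/N\ge K$ and $T/N\le W\le2T/N$. Thus $\varepsilon\le\sigma$ and $(\varepsilon/\sigma)^2V\ge(\varepsilon/\sigma)^{2d}V=K$. It follows that

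$$
1\le Hw\sigma\le KHw\sigma^2/\varepsilon\le\varepsilon W\le B. \tag{2}
$$

An interval of at most $L$ steps meets at most two segments. In the long case, this applies to every window, slot and block.

**The mean of $Z_f$.** Fix $(I,c,\rho,J,u)$ and write $z(A)=(A(c,J)-u)/\sigma$. In block $s$, choose any measuring step $t_i$ from each slot $s+i$. The segment containing $t_0$ contains all $t_i$ with $i$ in some $D_j$. In the short case, this is because $L\ge d$. In the long case, it is because the segment extends at least $dHw$ steps to one side of $t_0$.

Lemma 3.1 therefore gives $\Phi_f\big((z(A_{t_i}))_i\big)=f(z(A_{t_0}))$. Given $c_s=c$, the $\hat z_{s,i}$ are independent and $\Phi_f$ is affine in each of them. So $\mathbb E\,\Phi_f(\hat z_s)$ is the average of this identity over all choices of the $t_i$.

Passing depends only on screening records, which are independent of the measuring records. We obtain

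$$
\mathbb EZ_f=\int f(z(A))\,d\mu(A),\qquad \mu=\frac{\kappa\varepsilon}{K\rho}\sum_{s:\ \text{block }s\subseteq I}\pi_s\mu_s. \tag{3}
$$

Here $\kappa=\frac1{4d}(1-\frac1{4d})^{4d-4}\ge\frac1{12d}$ is the selection probability, $\pi_s$ is the probability of passing given $c_s=c$, and $\mu_s$ is the empirical distribution of $A_t$ over the measuring steps of slot $s$. The measure $\mu$ does not depend on $f$.

**Two facts about runs.** Suppose that (E1) holds, and consider a run of scale $v$ for arm $c$.

**(R1)** *If $A_t(c,j)\ge-3\sigma(v)$ for all $j$ during the run, it is not aborted.* Indeed, every coordinate of a sum of consecutive records is at least $-3v\sigma(v)-v\sigma(v)$.

**(R2)** *The sum of $G_t(c)$ over its executed steps is at most $11v\sigma(v)$.* Remove the last executed step, and split the others between the at most two segments. On either part, the records in the coordinate of that segment's CW sum to at least $-4v\sigma(v)$. By (E1), that part contributes at most $5v\sigma(v)$. The last step contributes at most $1\le v\sigma(v)$.

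**Proof of Lemma 4.1.** We have $K\le T$ and $\sigma\ge 2K/T$. Each union bound below thus has at most $T^C$ terms, where $C$ depends on $n$ but not on $C_0$.

For (E1), each coordinate of a centered record is bounded by $2K$ and has variance at most $K$. Bernstein's inequality and a union bound apply.

For (E2), an intersection of $I$ with a segment, of length $\ell$, contains at least $\ell/(2Hv)-2$ windows. For a whole segment this is at least $\ell/(4Hv)$, and at most two intersections are not whole segments. So at least $T_A(I)/(4Hv)-4$ windows inside $I$ have matrix $A$ throughout.

Put $x=K\Lambda\sigma(v)/\varepsilon\ge1$. If there are at least $x$ such windows, the probability that none probes a given arm is at most $e^{-\Lambda}$. If there are fewer, then $T_A(I)\le20Hvx$. When $\sigma(v)\le1$, we have $v\sigma(v)^2\le8K\Lambda\le4w\sigma^2$. The bound $v\sigma(v)^2\le4w\sigma^2$ also holds for $v=w$. By (2), fewer than $x$ windows therefore imply

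$$
\sigma(v)T_A(I)\le80\Lambda KHw\sigma^2/\varepsilon\le80B .
$$

For (E3), we first show that under (E1) a passing block has $\|\hat z_{s,i}\|\le5$. This is immediate in the short case. In the long case, the measuring average and the screening average are each within $\sigma$ of their means. These two means differ by at most $2/w\le\sigma$, since a slot contains at most one change. On $J$, the screening average is within $2\sigma$ of $u$. The total is $5\sigma$.

Under (E1), every summand of $Z_f$ is thus at most $b=2d\,5^d$ in absolute value. It is always at most $2dT^d$. Clip the summands to $[-b,b]$. This changes nothing under (E1), and for large $C_0$ it changes the mean of the sum by at most $1$.

There are at most $V$ summands, each nonzero with probability at most $1/K$. Those with the same index modulo $4d$ are independent. Apply Bernstein's inequality to each residue class. Under (E1), and outside an event of probability $8de^{-\Lambda}$,

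$$
|Z_f-\mathbb EZ_f|\le4db\big(\sqrt{2V\Lambda/K}+2\Lambda\big)+1\le16db\Lambda\sqrt{V/K}=\delta .
$$

A union bound with $C_0$ large enough completes the proof. ∎

**Proof of Lemma 4.2.** The matrices of the era form a candidate. By (R1), it is not eliminated by (T1). One of the two runs of a completed probe lies in a single segment, so by (E1) it is not eliminated by (T2). For (T3), take the measure in (3) and use (E3). ∎

**Proof of Lemma 4.3.** We may assume that $T_A(I)>0$. Choose a grid point $u$ within $\sigma$ of $A(c,J)$, and let $\mu$ be as in (3). We claim that

$$
\mu(\{A\})\ge\frac{\kappa\varepsilon}{2K\rho}\Big(\frac{T_A(I)}{2Hw}-4d\Big). \tag{4}
$$

In the short case, $\pi_s=1$, and all but $2d-2$ steps of $I$ are centers of blocks inside $I$. This gives (4).

In the long case, a block with matrix $A$ throughout passes whenever (E1) holds, by (R1) and the choice of $u$. So it has $\pi_s\ge1/2$. An intersection of $I$ with a segment, of length $\ell$, contains at least $\ell/(Hw)-2d$ blocks. For a whole segment this is at least $\ell/(2Hw)$. At most two intersections are not whole segments, and (4) follows.

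Since $\theta$ survives (T3), it carries a measure whose moments are within $2\delta$ of those of $\mu$. Map both measures through $z(\cdot)$, and apply Lemma 3.2 at the point $z(A)$ with distances $g/\sigma$ and $\rho/(2\sigma)$. This yields

$$
\mu(\{A\})\Big(\frac g\sigma\Big)^{d-1}\frac\rho{2\sigma}\le2\cdot3^d\delta .
$$

Insert (4), and note that $\rho$ cancels. Using $g\ge\varepsilon/2$ and $(\sigma/\varepsilon)^d=\sqrt{V/K}$, we get

$$
\frac{g\,T_A(I)}{Hw}\ \lesssim\ \sigma+\Lambda\sqrt{KV}\,\frac{\sigma^2}\varepsilon\Big(\frac\sigma g\Big)^{d-2}\ \lesssim\ \sigma+\Lambda\sqrt{KV}\,\varepsilon\Big(\frac\sigma\varepsilon\Big)^d=\sigma+\Lambda\varepsilon V .
$$

The lemma follows from (2). ∎

**Proof of Lemma 4.4.** Let $\theta$ survive $I$ and have all its CWs in $S$. Fix one of the at most $n$ matrices $A$ occurring in $I$. Let $c$ be its CW, and let $g=\min_{i\in S}A(c,i)$. It suffices to show that $g\,T_A(I)\lesssim B$.

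If $A'\in\theta$ has CW $i\in S$, then $A'(c,i)\le0$. So row $c$ of every $A'\in\theta$ differs from row $c$ of $A$ by at least $g$ in some coordinate of $S$.

*Case $g\le\varepsilon$.* Then $g\,T_A(I)\le\varepsilon W\le B$.

*Case $\varepsilon<g\le2\sigma$.* Let $\rho$ be the tolerance of $c$ in the last step of $I$. If $\rho>\varepsilon$, then $\theta$ violates (1) at the preceding level. Hence $A'(c,j)<-\rho/2$ for some $A'\in\theta$ and some $j$, whereas $A(c,j)\ge0$. If $\rho=\varepsilon$, then $g\ge\rho/2$ already, and we take any $j$. Lemma 4.3 applies with $g/2$ in place of $g$, and with $J$ listing $S$ and $j$.

*Case $g>2\sigma$.* Since $\sigma(1)>1$, we are in the long case. As $\sigma(v/2)\le2\sigma(v)$, some scale satisfies $2\sigma(v)<g\le4\sigma(v)$. Suppose that $c$ were probed at this scale in a window inside $I$ with matrix $A$ throughout. The probe would be completed, by (R1). By (T2) and (E1), some $A'\in\theta$ would then have its row $c$ within $2\sigma(v)<g$ of $A(c,\cdot)$, a contradiction. So (E2) gives $g\,T_A(I)\le320B$. ∎

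**Proof of Lemma 4.5.** The claim is trivial if $\rho=\sigma$. Otherwise, some $\theta$ surviving $I$ satisfies (1) with $\rho<\sigma$. Fix a matrix $A$ occurring in $I$, with CW $a$, and put $G=A(a,c)$. Matrices with $G\le2\rho$ contribute at most $2\rho|I|$ in total, so assume that $G>2\rho$.

Suppose first that $A(c,j)\ge-3\sigma$ for all $j$. Every $A'\in\theta$ has $A'(c,a)-A(c,a)\ge G-\rho\ge G/2$. Lemma 4.3 applies with $J=(a,\dots,a)$ and $g=\min\{G,\sigma\}/2$. It shows that $A$ contributes $\lesssim B$.

Suppose instead that $A(c,j)<-3\sigma$ for some $j$, which forces the long case. Consider a probe of $c$ at scale $w$ in a window inside $I$ with matrix $A$ throughout. If it were aborted, (T1) would eliminate $\theta$. If it were completed, (T2) would do so, since no row $c$ in $\theta$ is within $2\sigma$ of $A(c,\cdot)$. No such probe exists, and (E2) gives $\sigma T_A(I)\le80B$. ∎

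**Proof of Theorem 4.6.** The regret and the sums bounded on $\mathcal E$ below are always $\lesssim T$. The complement of $\mathcal E$ therefore contributes $\lesssim1$ to their expectations.

On $\mathcal E$, Lemma 4.2 shows that an epoch ending with $\Theta=\emptyset$ straddles an era boundary. There are at most $N-1$ such epochs, at most $T/W\le N$ epochs of full length, and one final epoch. Epochs and eras together thus cut the horizon into at most $3N$ *pieces*.

*Steps without a query.* Let $\mathcal S_t$ be the set of active slates in step $t$. The expected regret of these steps is at most

$$
\mathbb E\sum_t\frac1{|\mathcal S_t|}\sum_{S\in\mathcal S_t}\min_{i\in S}G_t(i).
$$

Within a piece, the sets $\mathcal S_t$ decrease. Order the slates by decreasing lifetime in the piece. While the $j$-th slate is active, $|\mathcal S_t|\ge j$. Apply Lemma 4.4 to its lifetime without the last step. On $\mathcal E$, this slate then contributes $\lesssim B/j$. There are at most $K^n$ slates, so the total is $\lesssim NB\log K$.

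*Probes.* The expected number of probes at scale $v$ is at most $T\varepsilon/(2Hv\sigma(v))$. By (R2), each costs at most $22v\sigma(v)$ on $\mathcal E$. There are fewer than $H$ scales, so the total is $\lesssim\varepsilon T$.

*Blocks.* Let $\Gamma_s(c)$ be the maximum of $\min\{G_t(c),\sigma\}$ over block $s$. On $\mathcal E$, executing this block for $c$ costs $\lesssim w\Gamma_s(c)$. If $\Gamma_s(c)<\sigma$, this holds because the block has at most $4dw$ queries. Otherwise we are in the long case, and (R2) bounds the sum of $G_t(c)$ over each screening run. The corresponding sum over the measuring queries of the slot is larger by at most $1$.

Let $\rho_{c,s}$ be the tolerance of $c$ at the first step of block $s$. It is independent of $(c_s,U_s)$. The expected cost of the blocks is therefore

$$
\lesssim\ 1+\frac1K\sum_{c=1}^K\mathbb E\sum_s\frac\varepsilon{\rho_{c,s}}\,w\,\Gamma_s(c). \tag{5}
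$$

Fix $c$ and work on $\mathcal E$. Split each piece into $\lesssim\log T$ *phases* on which $\rho_c$ is constant. Consider a phase with tolerance $\rho$, and let $I$ be the phase without its last step.

At most $2d$ blocks start in the phase without lying in $I$. An intersection of $I$ with a segment, of length $\ell$, meets at most $\ell/(Hw)+2d$ blocks. Except for at most two intersections, $\ell\ge L\ge Hw$, so this count is $\lesssim\ell/(Hw)$. Summing over the blocks that start in the phase, and using Lemma 4.5 and (2),

$$
\sum_s w\,\Gamma_s(c)\ \lesssim\ \sum_{t\in I}\min\{G_t(c),\sigma\}+w\sigma\ \lesssim\ \rho|I|+B .
$$

Multiply by $\varepsilon/\rho\le1$ and sum over the phases. This shows that (5) is $\lesssim\varepsilon T+NB\log T$.

*Total.* Since $NB\le2\Lambda\varepsilon T$, we have $\mathbb E[R^{\mathrm W}(T)]\lesssim\varepsilon T\log^2T$. In both cases $w\ge L/(8dH_0)$, so $\sigma T\lesssim(\sqrt{KMT}+KM)\log^2T$. Finally, $K/V\le KN/M$ and $2d=4n-2$. ∎

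## C Lower Bound Analysis

**Proof of Theorem 5.1.** We draw the instance at random before play begins. By conditioning on the algorithm's own randomness, we may assume that the algorithm is deterministic.

*Matrices.* Let $0<\alpha\le1/(2k+2)$ and $\eta=\alpha/(2dk\sqrt L)$. Define increasing even integers by $\beta_l=2l-d-1$ for $1\le l<k$, and $\beta_k=d-1$. For an integer $y$ with $|y|\le d$, put

$$
\psi_i(y)=\sum_{l<i}(y-\beta_l)\ \ (i\le k+1),\qquad \psi_i(y)=-1\ \ (i>k+1),\qquad A^y(i,j)=\eta\big(\psi_i(y)-\psi_j(y)\big).
$$

Then $A^y=A^0+y\dot A$, where the entries of $\dot A$ are at most $k\eta$ in absolute value. The entries of $A^y$ are at most $2dk\eta\le1/2$ in absolute value.

For odd $y$, the differences $\psi_{i+1}(y)-\psi_i(y)=y-\beta_i$ are odd and decrease in $i\le k$. So $A^y$ has a CW in $[k+1]$, and its other row entries are at least $\eta$. Each arm in $[k+1]$ wins for some odd $y$. Among odd $y$, arm $1$ wins only for $y=-d$, and arm $k+1$ only for $y=d$.

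*Priors.* Let $\xi_1,\dots,\xi_d$ be independent uniform signs. Let $\nu_\pm$ be the law of $\sum_i\xi_i$ given $\prod_i\xi_i=\pm1$. Each law has $n$ atoms, of mass at least $2^{1-d}$. Together they cover all odd $y\in[-d,d]$.

Since $\nu_+$ omits $-d$ and $\nu_-$ omits $d$, each yields at most $k$ winners. Their moments agree up to degree $d-1$, because $\mathbb E[(\sum_i\xi_i)^j\prod_i\xi_i]=0$ for $j<d$.

*One segment.* Fix the history before a segment. Let $Q_y$ be the law of the next $L$ outcomes under $A^y$. Its density with respect to $Q_0$ is

$$
\lambda_y=\prod_{t=1}^L(1+y\zeta_t)=\sum_{j=0}^Ly^je_j,\qquad \zeta_t=\frac{X_t\dot A(i_t,j_t)}{1+X_tA^0(i_t,j_t)},
$$

where $e_j$ is the $j$-th elementary symmetric polynomial of the $\zeta_t$.

Under $Q_0$, the $\zeta_t$ are martingale differences with $|\zeta_t|\le\alpha/(d\sqrt L)$. The two terms in the recursion $e_j^{(t)}=e_j^{(t-1)}+\zeta_te_{j-1}^{(t-1)}$ are therefore orthogonal. By induction,

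$$
\mathbb E_0e_j^2\le\binom Lj\Big(\frac{\alpha^2}{d^2L}\Big)^j\le(\alpha/d)^{2j}.
$$

In particular,

$$
\mathrm{TV}(Q_y,Q_0)\le\tfrac12\sum_{j\ge1}\alpha^j\le\alpha. \tag{6}
$$

Let $\lambda_\pm=\int\lambda_y\,d\nu_\pm(y)$. The matching moments give $\|\lambda_+-\lambda_-\|_{L^2(Q_0)}\le2\sum_{j\ge d}\alpha^j\le4\alpha^d$. The measure $\nu_++\nu_-$ is symmetric, so

$$
\lambda_++\lambda_-\ge2\min_y\sqrt{\lambda_y\lambda_{-y}}\ge2(1-\alpha^2/L)^{L/2}\ge1 .
$$

The Hellinger affinity of the two mixtures thus satisfies

$$
\mathbb E_0\sqrt{\lambda_+\lambda_-}\ \ge\ 1-\frac12\,\mathbb E_0\frac{(\lambda_+-\lambda_-)^2}{\lambda_++\lambda_-}\ \ge\ 1-8\alpha^{2d}. \tag{7}
$$

If $L<d$, then $\lambda_+=\lambda_-$ and the affinity is $1$.

Now fix a step of the segment. Under $Q_0$, some arm of $[k+1]$ is missing from the slate with probability at least $1/(k+1)$. By (6), the same holds with probability at least $1/(2k+2)$ under an odd $y$ for which that arm wins. Hence

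$$
\text{for some odd }y,\text{ the expected weak regret of this step under }Q_y\text{ is at least }\frac\eta{4k+4}. \tag{8}
$$

*Part 1.* Let $q=\lfloor M/N\rfloor$ and $\alpha=q^{-1/(2d)}/(2k+2)$. Use $N$ eras of $q$ segments of length $L$, and extend the last segment to $T$. Each era draws an independent uniform sign. Its segments then draw $y$ independently from the corresponding $\nu_\pm$.

Fix a segment, and compare the two laws of the preceding history given the sign of its era. They agree on earlier eras. Since (7) holds after every history, their affinity is at least $(1-8\alpha^{2d})^q\ge0.99$. By the Cauchy–Schwarz inequality, the total mass of their pointwise minimum is at least half the squared affinity, and so at least $0.4$.

Fix one of the first $L$ steps of the segment. By (8), after every history the conditional expected regrets under the two signs sum to at least $2^{1-d}\eta/(4k+4)$. The step therefore has expected regret $\gtrsim\eta$. There are $NqL\ge T/2$ such steps, and

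$$
\eta T\gtrsim\frac T{\sqrt L}\Big(\frac NM\Big)^{\frac1{2d}}=\sqrt{MT}\,\Big(\frac NM\Big)^{\frac1{4n-2}} .
$$

*Part 2.* Use the same construction with one era and $\alpha=1/(2k+2)$. The affinity is $1$ and $\eta\gtrsim1$.

*Part 3.* Take $\alpha=1/(2k+2)$, and choose one odd $y$ for each of the $k+1$ winners. Draw among these uniformly and independently for each segment. The argument for (8) applies to these values and gives regret $\gtrsim\eta T\gtrsim\sqrt{MT}$.

*Part 4.* With the same $\alpha$, draw $y=\pm d$ uniformly and independently for each segment. Under $Q_0$, one of the events $\{i_t\ne1\}$ and $\{i_t\ne k+1\}$ has probability at least $1/2$. By (6), it has probability at least $1/3$ under the matrix for which that arm wins. Each of at least $T/2$ steps thus has expected strong regret $\gtrsim\eta$.

In every part, some fixed instance does at least as badly as the average. ∎

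**Proof of Corollary 5.2.** The lower bounds are parts 1 and 2 of Theorem 5.1, and the regret never exceeds $T$. Let $L\ge d$. If $M\ge KN$, apply Theorem 4.6 and use $M\le\sqrt{MT}$.

Otherwise, it suffices to prove a bound of order $\sqrt{NT}\log^4T$, since the claimed rate is at least $\sqrt{NT}$. Put $L'=\lfloor T/(KN)\rfloor\le L$. If $L'\ge d$, run DME with $L'$ in place of $L$, and note that $KN\le T/L'\le2KN$. If $L'<d$, then $T<dKN$, so the regret is at most $T\le\sqrt{dKNT}$. ∎
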